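\documentclass[journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Out}{\mathit{Out}}
\DeclareMathOperator{\dom}{dom}
\newcommand{\join}{\mathop{\bowtie}\nolimits}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}

\title{Correctness of overlapping symbolic models:\\ a proof by monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof that the compositional abstraction and the compositional safety controller of Meyer, Girard and Witrant are correct.
The hypotheses are theirs: a discrete time difference inclusion with nonempty values, a safe set and an input set that are Cartesian products, and subsystems that may share modeled states but not controlled states or inputs.
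The global quantizer, transition map and controller domain are all obtained from local ones by the same monotone operation.
Applying it to two local inclusions proves that the composed abstraction is a feedback refinement abstraction, that it does not block on the safe set, and that the composed controller is safe.
For nested decompositions and monotone reachable set approximations, we also shorten the comparison of abstractions, and we show by an example that the corresponding inclusion of controllers can fail when subsystems overlap.
\end{abstract}

\section{Introduction}
\label{sec intro}

In symbolic control, a controller for a continuous system is computed on a finite model and then transferred back through a behavioral relation, such as an alternating simulation~\cite{tabuada} or a feedback refinement relation~\cite{reissig}.
Since grid-based models grow exponentially with the dimension, large systems are treated by composing small models.
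Meyer, Girard and Witrant~\cite{mgw} introduced a construction in which the small models may have state variables in common.
Their main result is its correctness, which comes in two parts: there is a feedback refinement relation from the concrete system to the composed model~\cite[Theorem~3]{mgw}, and the local safety controllers combine into a safety controller for that model~\cite[Theorem~5]{mgw}.

Several later works are related to this result.
The closest is that of Meyer and Dimarogonas~\cite{md}, who adapt the construction to specifications given by a sequence of cells.
They use an operator to compose sets of symbols with overlapping dimensions, and they observe that their proof of feedback refinement also shows that the composition does not block.
Kim and Arcak~\cite{ka} prove that abstraction is preserved when modules with disjoint outputs are composed.
Kim, Arcak and Seshia~\cite{kas} derive the soundness of synthesis procedures from the monotonicity of operators on relational interfaces, and allow quantizers that do not cover the whole space.
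Approaches based on contracts and on approximate composition are developed in~\cite{sgf} and~\cite{sjzg}.
Recombining a set from overlapping projections is a much older idea: it is the natural join of relational databases~\cite{codd}, and it is used for reachability analysis in~\cite{gdhh,mt}.

In this paper, we prove both parts of the result of~\cite{mgw}, for the same construction and under the same hypotheses, by a single argument.
What prevents a proof that treats each subsystem separately is that a subsystem may ignore a successor $y$ that violates a constraint controlled by another subsystem.
It is thus in general not sound for the quantizer given by its own partition.
We use instead a local quantizer $H_\sigma$ that returns no symbol at such points.
For an input allowed by the local controller $C_\sigma$, the set $\delta_\sigma$ of local successors then satisfies, by definition,
$$
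H_\sigma(y)\subseteq \delta_\sigma \subseteq \dom(C_\sigma).
$$
One monotone operation, the natural join extended to the unsafe symbol, turns these three sets into their global counterparts:
$$
\{H(y)\}\subseteq \delta_c \subseteq \dom(C_c).
$$
The first inclusion gives feedback refinement and excludes blocking, and the second gives safety.
Joins, partial quantizers and the derivation of non-blocking from refinement are all found in the works cited above.
Our contribution is the choice of $H_\sigma$ and the resulting reduction of both theorems to this chain.

Section~\ref{sec preliminaries} fixes the terminology.
Section~\ref{sec compositional} recalls the construction and proves the first inclusion, and Section~\ref{sec synthesis} proves the second.
Section~\ref{sec comparison}, on which the main result does not depend, compares different decompositions and then compares our proofs with the original ones.
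No result of~\cite{mgw} is used in any proof.

\section{Preliminaries}
\label{sec preliminaries}

\subsection{System description}

The system to be controlled is
$$
x(t+1)\in F(x(t),u(t)),\quad t\in\N,
$$
with states in $\R^n$ and inputs in $\mathcal U\subseteq\R^p$, where $F(x,u)\neq\emptyset$ for all $x\in\R^n$ and $u\in\mathcal U$.
For all $\mathcal X'\subseteq\R^n$ and $\mathcal U'\subseteq\mathcal U$, a set $\overline F(\mathcal X',\mathcal U')\subseteq\R^n$ is given such that
\begin{equation}
\label{eq over}
F(x,u)\subseteq\overline F(\mathcal X',\mathcal U')\quad\text{for all } x\in\mathcal X',\ u\in\mathcal U'.
\end{equation}

\subsection{Transition systems and safety controllers}

A \emph{transition system} $(X,U,\delta)$ has a state set $X$, an input set $U$ and a map $\delta:X\times U\to 2^X$.
An input $u$ is \emph{enabled} at $x$ if $\delta(x,u)\neq\emptyset$.
The concrete system is $S=(\R^n,\mathcal U,F)$.

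For a map $C:X\to 2^U$, let $\dom(C)=\{x\mid C(x)\neq\emptyset\}$.
We call $C$ a \emph{safety controller} for a safe set $\mathcal X\subseteq X$ if $\dom(C)\subseteq\mathcal X$ and
\begin{equation}
\label{eq safe}
\emptyset\neq\delta(x,u)\subseteq\dom(C)\quad\text{whenever } u\in C(x).
\end{equation}
These conditions are preserved by pointwise unions, so the union of all safety controllers is itself one, called \emph{maximal}.

\subsection{Feedback refinement relations}

We use the notion of~\cite{reissig} in the form adopted in~\cite{mgw}.

\begin{defn}[Feedback refinement]
\label{def fr}
Let $S_a=(X_a,U_a,\delta_a)$ and $S_b=(X_b,U_b,\delta_b)$ satisfy $U_b\subseteq U_a$.
A map $H:X_a\to X_b$ is a feedback refinement relation from $S_a$ to $S_b$ if, for every $x\in X_a$, every input $u$ enabled at $H(x)$ is enabled at $x$ and satisfies $H(\delta_a(x,u))\subseteq\delta_b(H(x),u)$.
\end{defn}

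\section{Compositional abstraction}
\label{sec compositional}

The subsystems and their composition described in this section are those of~\cite{mgw}.
States and inputs are split into finitely many components, $x=(x_i)_{i\in I}$ and $u=(u_j)_{j\in J}$, with $x_i\in\R^{n_i}$ and $u_j\in\R^{p_j}$.

\begin{assum}
\label{assum product}
The safe set and the input set are products: $\mathcal X=\prod_{i\in I}\mathcal X_i$ and $\mathcal U=\prod_{j\in J}\mathcal U_j$, where $\mathcal X_i\subseteq\R^{n_i}$ and $\mathcal U_j\subseteq\R^{p_j}$.
\end{assum}

Choose a finite partition $\mathcal P_i$ of each $\mathcal X_i$ into nonempty sets, and a finite subset $\mathcal V_j$ of each $\mathcal U_j$.
The \emph{cells} $\prod_{i\in I}s_i$, with $s_i\in\mathcal P_i$, form a partition $\mathcal P$ of $\mathcal X$.
Let $\mathcal V=\prod_{j\in J}\mathcal V_j$.
For a set $K$ of indices, we write $x_K=(x_k)_{k\in K}$ for a vector $x$, and $A_K=\prod_{k\in K}A_k$ for a product set $A$.

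\subsection{System decomposition}

A \emph{decomposition} assigns three nonempty index sets to each element $\sigma$ of a finite set $\Sigma$:
\begin{itemize}
\item the controlled states $I_\sigma^c$, where $(I_\sigma^c)_{\sigma\in\Sigma}$ partitions $I$;
\item the modeled states $I_\sigma$, where $I_\sigma^c\subseteq I_\sigma\subseteq I$;
\item the modeled inputs $J_\sigma$, where $(J_\sigma)_{\sigma\in\Sigma}$ partitions $J$.
\end{itemize}
The sets $I_\sigma$ may overlap in any way.
For $s\in\mathcal P$ and $u\in\mathcal V$, we abbreviate $s_\sigma=s_{I_\sigma}$ and $u_\sigma=u_{J_\sigma}$.

\subsection{Symbolic subsystems}

The subsystem $S_\sigma=(X_\sigma,U_\sigma,\delta_\sigma)$ has inputs $U_\sigma=\mathcal V_{J_\sigma}$ and states $X_\sigma=X_\sigma^0\cup\{\Out_\sigma\}$.
Here $X_\sigma^0$ consists of the local cells $\prod_{i\in I_\sigma}s_i$, with $s_i\in\mathcal P_i$, and $\Out_\sigma$ is an additional symbol with no successor.
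For $q\in X_\sigma^0$ and $v\in U_\sigma$, let
\begin{multline}
\label{eq Phi}
\Phi_\sigma(q,v)=\overline F\big(\{x\in\mathcal X\mid x_{I_\sigma}\in q\},\\
\{u\in\mathcal U\mid u_{J_\sigma}=v\}\big).
\end{multline}
The set $\delta_\sigma(q,v)$ consists of the symbols produced by the following rules~\cite[(4), (5)]{mgw}:
\begin{itemize}
\item[(T1)] each $q'\in X_\sigma^0$ with $y_{I_\sigma}\in q'$ for some $y\in\Phi_\sigma(q,v)$;
\item[(T2)] $\Out_\sigma$, if $y_{I_\sigma^c}\notin\mathcal X_{I_\sigma^c}$ for some $y\in\Phi_\sigma(q,v)$;
\item[(T3)] $\Out_\sigma$, if $y_{I_\sigma}\notin\mathcal X_{I_\sigma}$ for all $y\in\Phi_\sigma(q,v)$.
\end{itemize}

\subsection{Composition}

Let $X_c=\mathcal P\cup\{\Out\}$.
The \emph{join} of a family of sets $A_\sigma\subseteq X_\sigma$ is the subset of $X_c$ given, for $s\in\mathcal P$, by
\begin{align*}
s\in\join_\sigma A_\sigma &\iff s_\sigma\in A_\sigma\text{ for every }\sigma,\\
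\Out\in\join_\sigma A_\sigma &\iff \Out_\sigma\in A_\sigma\text{ for some }\sigma.
\end{align*}
Both conditions remain true when the sets $A_\sigma$ are enlarged, so \emph{the join preserves inclusions}.
In this notation, the composed abstraction of~\cite[(6), (7)]{mgw} is $S_c=(X_c,\mathcal V,\delta_c)$, where $\Out$ has no successor and
\begin{equation}
\label{eq delta}
\delta_c(s,u)=\join_\sigma\delta_\sigma(s_\sigma,u_\sigma),\qquad s\in\mathcal P,\ u\in\mathcal V.
\end{equation}

The quantizer $H:\R^n\to X_c$ sends each point of $\mathcal X$ to its cell and every other point to $\Out$.
We define the \emph{local quantizer} $H_\sigma(y)\subseteq X_\sigma$ as the set of symbols that the single point $y$ would contribute through (T1) and (T2): for $q\in X_\sigma^0$,
\begin{align*}
q\in H_\sigma(y)&\iff y_{I_\sigma}\in q,\\
\Out_\sigma\in H_\sigma(y)&\iff y_{I_\sigma^c}\notin\mathcal X_{I_\sigma^c}.
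\end{align*}
This set is empty when the components controlled by $S_\sigma$ are safe but another modeled component is not.
No information is lost in this way.

\begin{lemma}
\label{lem quantizer}
Under Assumption~\ref{assum product}, $\{H(y)\}=\join_\sigma H_\sigma(y)$ for all $y\in\R^n$.
\end{lemma}
\begin{proof}
The join contains a cell $s$ iff $y_{I_\sigma}\in s_\sigma$ for every $\sigma$, which means $y\in s$ since the sets $I_\sigma$ cover $I$.
It contains $\Out$ iff $y_{I_\sigma^c}\notin\mathcal X_{I_\sigma^c}$ for some $\sigma$, which means $y\notin\mathcal X$ since the sets $I_\sigma^c$ cover $I$.
\end{proof}

The next statement comprises Proposition~2 and Theorem~3 of~\cite{mgw}.

\begin{thm}
\label{th refinement}
Under Assumption~\ref{assum product}, $H$ is a feedback refinement relation from $S$ to $S_c$, and every $u\in\mathcal V$ is enabled at every $s\in\mathcal P$.
\end{thm}
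\begin{proof}
Let $s\in\mathcal P$, $u\in\mathcal V$, $x\in s$ and $y\in F(x,u)$.
For every $\sigma$, (\ref{eq over}) and (\ref{eq Phi}) give $y\in\Phi_\sigma(s_\sigma,u_\sigma)$, so by (T1) and (T2),
\begin{equation}
\label{eq local}
H_\sigma(y)\subseteq\delta_\sigma(s_\sigma,u_\sigma).
\end{equation}
Taking joins, we obtain from Lemma~\ref{lem quantizer} and (\ref{eq delta}) that
\begin{equation}
\label{eq global}
H(y)\in\delta_c(s,u).
\end{equation}
This is the inclusion required in Definition~\ref{def fr}.
As $F(x,u)\neq\emptyset$, the input $u$ is enabled at $x$ and, by (\ref{eq global}), at $s$.
Nothing is required for $x\notin\mathcal X$, since no input is enabled at $\Out$.
\end{proof}

\section{Compositional safety synthesis}
\label{sec synthesis}

For each $\sigma\in\Sigma$, let $C_\sigma$ be any safety controller for $S_\sigma$ and the safe set $X_\sigma^0$; in~\cite{mgw} it is the maximal one.
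The composed controller is given by $C_c(\Out)=\emptyset$ and, for $s\in\mathcal P$,
$$
C_c(s)=\{u\in\mathcal V\mid u_\sigma\in C_\sigma(s_\sigma)\text{ for every }\sigma\}.
$$
The following is Theorem~5 of~\cite{mgw}.

\begin{thm}
\label{th safety}
Under Assumption~\ref{assum product}, the composed controller $C_c$ is a safety controller for $S_c$ with safe set $\mathcal P$.
\end{thm}
\begin{proof}
Since the sets $J_\sigma$ partition $J$, $C_c(s)$ is the Cartesian product of the sets $C_\sigma(s_\sigma)$, and is nonempty iff they all are.
As no $\dom(C_\sigma)$ contains $\Out_\sigma$, this says that $\dom(C_c)=\join_\sigma\dom(C_\sigma)\subseteq\mathcal P$.
For $u\in C_c(s)$, taking joins in the local conditions (\ref{eq safe}) gives
$$
\delta_c(s,u)\subseteq\join_\sigma\dom(C_\sigma)=\dom(C_c),
$$
and $\delta_c(s,u)\neq\emptyset$ by Theorem~\ref{th refinement}.
\end{proof}

This completes the proof of the main result.
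Its consequence for the concrete system can be read from the same inclusions.
If $u\in C_c(H(x))$, then every $y$ in the nonempty set $F(x,u)$ satisfies $H(y)\in\delta_c(H(x),u)\subseteq\dom(C_c)\subseteq\mathcal P$.
Hence $C_c\circ H$ is a safety controller for $S$ with safe set $\mathcal X$.

\begin{remark}
Only the property (\ref{eq local}) of the local transitions was used.
Theorems~\ref{th refinement} and~\ref{th safety} therefore hold for any maps $\delta_\sigma$ with this property, for instance with rule (T3) deleted.
\end{remark}

\section{Comparisons}
\label{sec comparison}

Consider a second decomposition, indexed by $\tau\in\hat\Sigma$ and built on the same $\mathcal P$, $\mathcal V$ and $\overline F$.
Its objects carry a hat.
As in~\cite{mgw}, we suppose that the two decompositions are nested and that $\overline F$ is monotone.

\begin{assum}
\label{assum nested}
There is a map $\gamma:\hat\Sigma\to\Sigma$ with $\hat I^c_\tau\subseteq I^c_{\gamma(\tau)}$, $\hat I_\tau\subseteq I_{\gamma(\tau)}$ and $\hat J_\tau\subseteq J_{\gamma(\tau)}$ for every $\tau\in\hat\Sigma$.
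\end{assum}

\begin{assum}
\label{assum monotone}
The map $\overline F$ preserves inclusions in both of its arguments.
\end{assum}

\subsection{Abstractions}

The remaining theorem of~\cite{mgw}, its Theorem~7, is proved there through a characterization of the transitions to $\Out$~\cite[Lemma~4]{mgw}.
One application of (\ref{eq global}) replaces that lemma.

\begin{thm}
\label{th comparison}
Under Assumptions~\ref{assum product}--\ref{assum monotone}, the identity of $X_c$ is a feedback refinement relation from $S_c$ to $\hat S_c$.
\end{thm}
\begin{proof}
By Theorem~\ref{th refinement}, both systems enable the same inputs.
It remains to show $\delta_c(s,u)\subseteq\hat\delta_c(s,u)$ for fixed $s\in\mathcal P$ and $u\in\mathcal V$; we omit these arguments and their projections.
Assumptions~\ref{assum nested} and~\ref{assum monotone} and (\ref{eq Phi}) give $\Phi_{\gamma(\tau)}\subseteq\hat\Phi_\tau$ for every $\tau$.

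Let $s'\in\delta_c$ be a cell.
For every $\tau$, a point that witnesses (T1) for $s'_{I_{\gamma(\tau)}}$ in $S_{\gamma(\tau)}$ also witnesses it for $s'_{\hat I_\tau}$ in $\hat S_\tau$, because $\hat I_\tau\subseteq I_{\gamma(\tau)}$.
Hence $s'\in\hat\delta_c$.

If $\Out\in\delta_c$, then (T2) or (T3) applies in some $S_\sigma$.
\begin{itemize}
\item Under (T2), $y_i\notin\mathcal X_i$ for some $y\in\Phi_\sigma$ and $i\in I_\sigma^c$.
Take $\tau$ with $i\in\hat I^c_\tau$.
Then $i\in I^c_{\gamma(\tau)}$, so $\gamma(\tau)=\sigma$.
Thus $y$ witnesses (T2) in $\hat S_\tau$, and $\Out\in\hat\delta_c$.
\item Under (T3), $\Phi_\sigma\cap\mathcal X=\emptyset$.
Take $x\in s$ and $y\in F(x,u)\subseteq\Phi_\sigma$.
Then $\Out=H(y)\in\hat\delta_c$ by (\ref{eq global}) applied to $\hat S_c$.\qedhere
\end{itemize}
\end{proof}

\subsection{Controllers}

Let all local controllers now be maximal.
Under Assumptions~\ref{assum product}--\ref{assum monotone}, it is shown in~\cite[Corollary~8]{mgw} that $\hat C_c(s)\subseteq C_c(s)$ for all $s$ when the sets $I_\sigma$ are disjoint, and the overlapping case is left open.
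Rule (T3), which played no part in the correctness proof, can destroy this inclusion.

\begin{prop}
There are a system and two decompositions satisfying Assumptions~\ref{assum product}--\ref{assum monotone}, with overlapping sets $I_\sigma$, for which maximal local controllers give $\dom(\hat C_c)\neq\emptyset$ and $\dom(C_c)=\emptyset$.
\end{prop}
\begin{proof}
Let $\mathcal X=[0,1)\times[0,2)$, with the two cells $a=[0,1)\times[0,1)$ and $b=[0,1)\times[1,2)$.
Let $\mathcal U=\mathcal V=\{0\}\times\{0,1\}$ and
$$
F(x,u)=\{(0,\,2\lfloor x_2\rfloor+u_2)\},
$$
and let $\overline F$ be the exact reachable set.
For $\sigma\in\{1,2\}$, take $I_\sigma^c=J_\sigma=\hat I_\sigma^c=\hat I_\sigma=\hat J_\sigma=\{\sigma\}$, and let $I_1=\{1,2\}$ and $I_2=\{2\}$.
The assumptions hold with $\gamma$ the identity.

In both $\hat S_1$ and $\hat S_2$, the only successor of $[0,1)$ under input $0$ is $[0,1)$.
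Hence $(0,0)\in\hat C_c(a)$.

The only input of $S_1$ is $0$.
Since $\Phi_1(b,0)=\{(0,2),(0,3)\}$, rule (T3) gives $\Out_1\in\delta_1(b,0)$, so $b\notin\dom(C_1)$.
Since $\Phi_1(a,0)=\{(0,0),(0,1)\}$, rule (T1) gives $b\in\delta_1(a,0)$, so $a\notin\dom(C_1)$.
Thus $\dom(C_1)$ and $\dom(C_c)$ are empty.
\end{proof}

\subsection{Proofs}

The argument of~\cite{mgw} is already elementary, and we share its two basic facts: a concrete successor lies in every set $\Phi_\sigma$, and an unsafe component is controlled by some subsystem.
The gain lies in the steps that are no longer needed.

In~\cite{mgw}, the subsystems are first shown not to block on their safe cells, using (T3).
Three arguments about transitions follow, for non-blocking of $S_c$, for feedback refinement and for safety.
Each separates safe from unsafe successors and passes between local and global symbols.
Here, local non-blocking is not used, and global non-blocking is a by-product of refinement, as in~\cite{md}.
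Beyond that shortcut, the proofs of Theorems~\ref{th refinement} and~\ref{th safety} contain no case analysis on successors.
The two clauses of the join are examined only to identify $\{H(y)\}$ and $\dom(C_c)$ as joins, and neither identity involves the dynamics.
The dynamics enter through (\ref{eq local}) and (\ref{eq safe}), each of which concerns one subsystem at a time.

\section{Conclusion}
\label{sec conclusion}

We have proved the correctness of the overlapping symbolic models of~\cite{mgw} under their original hypotheses.
Once a subsystem is allowed to assign no symbol to a point, the global quantizer, transitions and controller domain are joins of local ones, and both correctness theorems follow because joins preserve inclusions.
The example of Section~\ref{sec comparison} shows that modeling more states can nevertheless shrink the composed controller.
A natural next step is to find conditions on the dynamics that rule this out.

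\end{document}
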